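# Sharp Mixing Time Bounds for the Split Gibbs Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split Gibbs sampler (SGS) targets a posterior whose potential is a sum of $b$ terms, and processes these terms in parallel. For smooth and strongly convex terms, Vono, Paulin and Doucet proved that $\mathcal O^*(\kappa d^2/\epsilon)$ iterations give total variation error $\epsilon$, where $d$ is the dimension, $\kappa$ is the condition number and $b$ is fixed. We improve this theorem, remove its centering assumption, and add a dimension-free Wasserstein bound for multiple splitting. When the terms are centered and each acts on the whole parameter, we determine the worst-case mixing time up to universal constants, for $b\ge2$. It is $b\kappa\sqrt d\,\epsilon^{-1}\log(d/\epsilon)$ in total variation, and $b\kappa\epsilon^{-1}\log(1/\epsilon)$ for relative Wasserstein error $\epsilon$. No deterministic schedule of the penalty parameter improves the powers of $b$, $\kappa$ and $d$.

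## 1. Introduction

Posterior distributions built from large data sets often have a potential that is a sum of $b$ simple terms. The split Gibbs sampler of Vono et al. (2019) and Rendell et al. (2021) gives each term its own auxiliary variable, tied to the parameter by a Gaussian penalty of variance $\rho^2$. These variables can be updated in parallel. In exchange, the chain converges to an approximation $\pi_\rho$ of the target $\pi$. A small $\rho$ reduces the bias but slows the chain.

Vono, Paulin and Doucet (2022), hereafter VPD, quantified this trade-off. They proved a dimension-free Wasserstein contraction towards $\pi_\rho$, a total variation (TV) bias of order $\rho^2d$, and a TV mixing time of $\mathcal O^*(\kappa d^2/\epsilon)$. For $b=1$ they also obtained a Wasserstein bias of order $\rho^2\sqrt d$, whose extension to $b>1$ they left open. Plassier et al. (2021, Proposition 3) later proved a Wasserstein bias of order $\rho^2d$ for multiple splitting. Yuan et al. (2023) proved linear convergence to the augmented distribution for a wider class of Gibbs samplers.

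For $b=1$, the auxiliary chain is the proximal sampler, which is unbiased and well understood (Lee et al., 2021; Chen et al., 2022; Fan et al., 2023). Unbiasedness is lost for $b\ge2$. To our knowledge, the bound of VPD is still the best for SGS in that case.

*Contributions.*

- We bound the bias of multiple splitting in TV and 2-Wasserstein distances by a multiple of $\rho^2\sqrt d$ (Theorem 3). Neither centering nor third derivatives are needed.
- We deduce mixing time bounds for arbitrary splitting matrices (Theorem 6). For the usual splittings, the factor $d^2$ in TV becomes $\sqrt d$, and the Wasserstein bound is dimension-free.
- We prove lower bounds that match in every parameter, including the logarithm (Theorem 9).

*Notations and conventions.* We set $\|\mu-\nu\|_{\rm TV}=\sup_E|\mu(E)-\nu(E)|$ and $\mu f=\int f\,d\mu$. The Euclidean Wasserstein distance of order $p$ is $W_p$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, and $\operatorname{sd}$ for the standard deviation. The vectors $\xi,\xi'$ are independent standard Gaussians. The letters $c,C$ denote positive universal constants that may change from line to line, and $\mathcal O^*$ hides logarithmic factors.

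## 2. Background and Problem Formulation

### 2.1 Model

The target is $\pi\propto e^{-U}$ on $\mathbb R^d$, where
$$U(\theta)=\sum_{i=1}^bU_i(A_i\theta),\qquad A_i\in\mathbb R^{d_i\times d}.$$

**Assumption 1.** Each $U_i$ is $C^2$ and bounded below, with $m_iI\preceq\nabla^2U_i\preceq M_iI$ for some $m_i\ge0$ and $M_i>0$. Moreover, $\sum_im_iA_i^\top A_i\succ0$.

Let $A$ be the matrix obtained by stacking the $A_i$, and put
$$F(z)=\sum_iU_i(z_i),\qquad \mathbf M=\operatorname{diag}(M_iI_{d_i}),\qquad M=\max_iM_i.$$
Let $\bar m>0$ be the largest number such that $\sum_im_iA_i^\top A_i\succeq\bar mA^\top A$. We write $W_p^A$ for the Wasserstein distance associated with the metric $\|A(\theta-\theta')\|$.

Let $\theta^\star$ minimize $U$, and let $g^\star=\nabla F(A\theta^\star)$, so that $A^\top g^\star=0$. The multiple splitting theorem of VPD requires Assumption 1 and the centering condition $g^\star=0$.

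**Example 1 (Data split into shards).** The class $\mathcal C(b,d,m,M,\beta)$ consists of the models with $A_i=I_d$, $m_i=m>0$, $M_i=M$ and
$$\sum_i\|\nabla U_i(\theta^\star)\|^2\le\beta^2Md.$$
Centered models correspond to $\beta=0$. In this class $\bar m=m$ and $W_p^A=\sqrt b\,W_p$, and we write $\kappa=M/m$.

### 2.2 Split Gibbs Sampler

One iteration of SGS from $\theta$ has two steps.

1. Independently for each $i$, draw $z_i$ from the density proportional to $\exp\{-U_i(z_i)-\|z_i-A_i\theta\|^2/(2\rho^2)\}$.
2. Draw $\theta^+\sim\mathcal N\big((A^\top A)^{-1}A^\top z,\ \rho^2(A^\top A)^{-1}\big)$.

We denote this kernel by $P_\rho$. Its invariant law is
$$\pi_\rho(\theta)\propto e^{-F_{\rho^2}(A\theta)},\qquad F_t(z)=-\log\mathbb E\,e^{-F(z+\sqrt t\,\xi)}.\tag{1}$$
We use one result of VPD.

**Theorem 1 (VPD, Theorem 11 and Corollary 12).** *Under Assumption 1, let*
$$q=\Big\|(A^\top A)^{-1/2}\sum_i\frac{A_i^\top A_i}{1+\rho^2m_i}\,(A^\top A)^{-1/2}\Big\|.$$
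*For $1\le p\le\infty$, we have $W_p^A(\delta_\theta P_\rho,\delta_{\theta'}P_\rho)\le q\|A(\theta-\theta')\|$ and $W_p^A(\nu P_\rho^k,\pi_\rho)\le q^kW_p^A(\nu,\pi_\rho)$.*

In particular, $q\le1$, and $q\le1-\rho^2\bar m/2$ when $\rho^2M\le1$.

## 3. Quantitative Bounds on the Bias

### 3.1 Results

Our bounds depend on the splitting through one smoothness constant.

**Definition 2.** For $B=[B_1,\dots,B_b]$ with $B_i\in\mathbb R^{d\times d_i}$, let
$$\Lambda=\|\mathbf M^{1/2}AB\mathbf M^{1/2}\|,\qquad R=\sum_iM_i\|I_{d_i}-A_iB_i\|_*,$$
$$\gamma_1=\|\mathbf M^{1/2}g^\star\|,\qquad\gamma_2=\|\mathbf M^{1/2}ABg^\star\|.$$
A number $L$ is *admissible* if, for some $B$,
$$L\ge M+\Lambda+\frac{R+\gamma_1+\gamma_2}{\sqrt d}.$$

The matrix $B$ appears only in the analysis. Table 1 lists natural choices. Its second row covers coordinate selections and generalized linear models with unit-norm covariates.

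| Splitting | $B$ | Admissible $L$ |
|---|---|---|
| $\mathcal C(b,d,m,M,\beta)$ | $A^\top$ | $(1+b+\beta)M$ |
| $A_iA_i^\top=I$ for all $i$ | $A^\top$ | $2\lambda_{\max}(\sum_iM_iA_i^\top A_i)+\gamma_1/\sqrt d$ |
| $b=1$, $A_1$ invertible | $A_1^{-1}$ | $2M$ |
| Arbitrary | $0$ | $M+(\sum_id_iM_i+\gamma_1)/\sqrt d$ |

*Table 1: Admissible constants.*

**Theorem 3 (Bias).** *Suppose that Assumption 1 holds, $L$ is admissible and $\rho^2L\le1$. Then*
$$\|\pi_\rho-\pi\|_{\rm TV}\le\tfrac32\rho^2L\sqrt d,\qquad W_2^A(\pi_\rho,\pi)\le5\rho^2L\sqrt{d/\bar m}.$$

*Proof.* See Appendix A. ∎

For centered models in Example 1, the TV bound is at most $3\rho^2bM\sqrt d$. The leading term in Proposition 8 of VPD is $\rho^2bMd/2$.

Like the single splitting argument of VPD, the proof follows the heat flow (1). Along this flow the potential changes at rate $(\Delta F_t-\|\nabla F_t\|^2)/2$. This rate can be of order $d$, but only its fluctuations affect the normalized density. We write the Laplacian in $z$ as a divergence in $\theta$, and show that the fluctuations are of order $\sqrt d$.

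### 3.2 Illustration on a Gaussian Model

For $b=1$ and $A_1=I$, Proposition 10 of VPD gives $W_1(\pi_\rho,\pi)\le\rho^2\sqrt{Md}/2$. Theorem 3 extends the order $\rho^2\sqrt d$ to multiple splitting, with an extra factor $\sqrt\kappa$. This factor is already necessary for two Gaussian terms.

**Proposition 4.** *Let $b\ge2$, $d\ge2$ and $\kappa\ge96$. There is a Gaussian model in $\mathcal C(b,d,m,M,0)$ such that, for $\rho^2M\le1$,*
$$W_1(\pi_\rho,\pi)\ge c\rho^2M\sqrt{d/(bm)}.$$

*Proof.* See Appendix C.2. ∎

## 4. Main Results: Sharp Mixing Time Bounds

### 4.1 Convergence in Total Variation

VPD obtain TV convergence from a spectral gap, which costs a factor $d$ for the initialization. The following estimate avoids this cost. It is a discrete-time version of the reverse Poincaré argument for diffusions (Bakry et al., 2014).

**Proposition 5.** *Under Assumption 1, for every law $\mu$ and every $k\ge1$,*
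$$\|\mu P_\rho^k-\pi_\rho\|_{\rm TV}\le\frac{W_1^A(\mu,\pi_\rho)}{2\rho\sqrt k}.$$

*Proof.* See Appendix B.1. ∎

### 4.2 Upper Bounds

We consider initial laws satisfying
$$W_2^A(\nu,\pi)\le2\sqrt{d/\bar m}.\tag{2}$$
This covers both choices of VPD, namely $\delta_{\theta^\star}$ and $\nu_M=\mathcal N(\theta^\star,(\sum_iM_iA_i^\top A_i)^{-1})$. Indeed, $\mathbb E\|A(\theta-\theta^\star)\|^2\le d/\bar m$ under both $\pi$ and $\nu_M$.

**Theorem 6 (Complexity bound, multiple splitting).** *Suppose that Assumption 1 and (2) hold, and let $L$ be admissible. For $0<\eta\le1$, choose*
$$\rho^2=\frac{\eta}{10L},\qquad T\ge\frac{30L}{\bar m\eta}\log\frac5\eta.$$
*Then*
$$W_2^A(\nu P_\rho^T,\pi)\le\eta\sqrt{d/\bar m},\qquad\|\nu P_\rho^T-\pi\|_{\rm TV}\le\eta\sqrt d.$$

*Proof.* See Appendix B.2. ∎

Taking $\eta=\epsilon/\sqrt d$ gives TV error $\epsilon$, and taking $\eta=\epsilon$ gives relative Wasserstein error $\epsilon$. In Example 1, $L/\bar m=(1+b+\beta)\kappa$. Centering therefore changes the order of the bound only when $\beta\gg b$.

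**Remark 7.** As for Langevin Monte Carlo (Dalalyan and Karagulyan, 2019), decreasing the step removes the logarithm. Halving $\rho^2$ in stages gives both conclusions of Theorem 6 within $160L/(\bar m\eta)$ iterations; see Appendix B.2.

**Remark 8 (Cost of an iteration).** Our $\rho$ can be too large for the exact rejection sampler of VPD, but Theorem 3 of Fan et al. (2023) applies. It states that if $0<\zeta<1$ and
$$\rho^{-2}\ge49M_i\sqrt{d_i}\,\{1+\log(1+12/\zeta)\},$$
then $z_i$ can be drawn with TV error $\zeta$ from its conditional mode and $\mathcal O(1)$ expected evaluations of $U_i$. Take $\zeta=\epsilon/(2bT)$, so that these errors add up to at most $\epsilon/2$. When $d_i\le d$, the condition holds after dividing $\eta=\epsilon/\sqrt d$ by a logarithmic factor. Thus TV error $\epsilon$ costs $\mathcal O^*(L\sqrt d/(\bar m\epsilon))$ proximal steps and evaluations per potential.

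### 4.3 Matching Lower Bounds

In the next theorem the penalty may be tuned with full knowledge of the model, and the chain may be stopped at any fixed time. In particular, the bound accounts for possible cancellations between the initial error and the bias.

**Theorem 9 (Lower bound).** *There are universal constants $c,\epsilon_0>0$ with the following property. Let $b\ge2$, $d\ge5$, $\kappa\ge96$ and $\beta\ge0$. There is a model in $\mathcal C(b,d,m,M,\beta)$ such that the statement below holds for all $\nu\in\{\delta_{\theta^\star},\nu_M\}$, $0<\epsilon\le\epsilon_0$, $T\ge0$ and $\rho_1,\dots,\rho_T>0$.*

*Let $\mu_T=\nu P_{\rho_1}\cdots P_{\rho_T}$, and suppose that either*

- *$\|\mu_T-\pi\|_{\rm TV}\le\epsilon$, in which case set $\eta=\epsilon/\sqrt d$, or*
- *$W_1(\mu_T,\pi)\le\epsilon\sqrt{d/(bm)}$, in which case set $\eta=\epsilon$.*

*Then $T\ge c(b+\beta)\kappa/\eta$. If $\rho_1=\dots=\rho_T$, then*
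$$T\ge c\,\frac{(b+\beta)\kappa}{\eta}\log\frac1\eta.$$

*Proof.* See Appendix C. ∎

### 4.4 Comparison with Existing Results

Table 2 compares the bounds for centered models in Example 1. We have made the dependence on $b$ in Theorem 15 of VPD explicit: its $\rho^2$ is at most $\epsilon/(bMd)$, and its initialization term is at least of order $bd$.

| Reference | TV error $\epsilon$ | Wasserstein error $\epsilon\sqrt{d/(bm)}$ |
|---|---|---|
| VPD, Theorem 15 | bound of order at least $b^2\kappa d^2/\epsilon$ | none stated |
| Theorem 6 | $\mathcal O(b\kappa\sqrt d\,\epsilon^{-1}\log(d/\epsilon))$ | $\mathcal O(b\kappa\epsilon^{-1}\log(1/\epsilon))$ in $W_2$ |
| Theorem 9 | $\Omega(b\kappa\sqrt d\,\epsilon^{-1}\log(d/\epsilon))$ | $\Omega(b\kappa\epsilon^{-1}\log(1/\epsilon))$ in $W_1$ |

*Table 2: Iterations of SGS with fixed $\rho$ and $b\ge2$.*

In particular, the Wasserstein rate $\mathcal O^*(\sqrt\kappa/\epsilon)$ that VPD proved for $b=1$ does not extend to $b=2$.

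These results concern SGS, and do not improve the query complexity of log-concave sampling by arbitrary algorithms. The proximal sampler needs $\mathcal O^*(\kappa\sqrt d)$ queries to the full potential (Fan et al., 2023; Altschuler and Chewi, 2024), and recent preprints lower the power of $d$ further (Chen et al., 2026; OpenAI, 2026). Theorem 9 shows that no deterministic tuning of $\rho$ gives such rates for SGS with multiple splitting.

## 5. Conclusion

We have improved the bias and mixing time bounds for SGS, and identified its worst-case complexity for data split into shards. The upper bounds hold for all matrices $A_i$, whereas sharpness is proved for $A_i=I$. It remains to find the optimal constant $L$ for a given family of matrices, and the sharp rates for non-smooth potentials.

## Appendix A. Proof of Theorem 3

In Appendices A and B we use the variable $(A^\top A)^{1/2}\theta$, and replace $B$ by $(A^\top A)^{1/2}B$. This preserves the quantities in Definition 2. We may therefore assume that $A^\top A=I$ and $W_p^A=W_p$.

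We use three classical inequalities for $\mu\propto e^{-V}$ with $\nabla^2V\succeq aI\succ0$:

- $\operatorname{Var}_\mu f\le\mathbb E_\mu\langle\nabla f,(\nabla^2V)^{-1}\nabla f\rangle$ (Brascamp and Lieb, 1976);
- $\operatorname{Cov}_\mu\succeq(\mathbb E_\mu\nabla^2V)^{-1}$ (Cramér–Rao);
- $aW_2^2(\mu',\mu)\le2\,\mathrm{KL}(\mu'\|\mu)$ (Talagrand's inequality; Otto and Villani, 2000).

Fix $0<t\le1/L$. The function $F_t$ is smooth and is a sum over blocks. The $i$th block of its Hessian at $z$ is $t^{-1}I-t^{-2}\Sigma_i$, where $\Sigma_i$ is the covariance of the density proportional to $e^{-U_i(y)-\|y-z_i\|^2/(2t)}$. The first two inequalities give
$$\operatorname{diag}\Big(\frac{m_i}{1+tm_i}I_{d_i}\Big)\preceq\nabla^2F_t\preceq\mathbf M.\tag{3}$$
Thus $V_t(\theta)=F_t(A\theta)$ is $\bar m/2$-strongly convex. Put
$$p_t\propto e^{-V_t},\qquad g=\nabla F_t(A\theta),\qquad D=\nabla^2F_t(A\theta).$$
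The heat equation for $e^{-F_t}$ reads
$$\partial_tV_t=\psi_t/2,\qquad\psi_t=\operatorname{tr}D-\|g\|^2.\tag{4}$$

**Lemma 10.** *We have $\mathbb E_{p_t}\|\mathbf M^{-1/2}(g-g^\star)\|^2\le3d$.*

*Proof.* Let $z^\star=A\theta^\star$, $\ell(z)=F(z^\star)+\langle g^\star,z-z^\star\rangle$ and $\tilde F=F-\ell$. Then $0\le\tilde F(z)\le\|\mathbf M^{1/2}(z-z^\star)\|^2/2$. Completing the square in (1) gives
$$G(z):=F_t(z)-\ell(z)+\tfrac t2\|g^\star\|^2=-\log\mathbb E\,e^{-\tilde F(z-tg^\star+\sqrt t\,\xi)}\ge0.$$
By Jensen's inequality, $2G(z^\star)\le t^2\gamma_1^2+t\operatorname{tr}\mathbf M$. Since $\nabla^2G\preceq\mathbf M$, evaluating $G$ at $z-\mathbf M^{-1}\nabla G(z)$ shows that
$$\|\mathbf M^{-1/2}\nabla G(z)\|^2\le2G(z).\tag{5}$$

As $A^\top g^\star=0$, the functions $G(A\theta)$ and $V_t(\theta)$ differ by a constant. Convexity and integration by parts give
$$\mathbb E_{p_t}V_t-V_t(\theta^\star)\le\mathbb E_{p_t}\langle\nabla V_t,\theta-\theta^\star\rangle=d.$$
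The expectation in the lemma is therefore at most $2d+t\operatorname{tr}\mathbf M+t^2\gamma_1^2$.

Since $AB$ has rank at most $d$,
$$\operatorname{tr}\mathbf M=\operatorname{tr}(\mathbf MAB)+\sum_iM_i\operatorname{tr}(I-A_iB_i)\le d\Lambda+R.$$
Also $t\gamma_1\le\sqrt d$. Hence $t\operatorname{tr}\mathbf M+t^2\gamma_1^2\le t(d\Lambda+R+\sqrt d\,\gamma_1)\le tdL\le d$. ∎

**Lemma 11.** *We have $\operatorname{sd}_{p_t}(\psi_t)\le6L\sqrt d$.*

*Proof.* All expectations are under $p_t$. Put $K=AB$, $S=(K+K^\top)/2-I$ and $v(\theta)=Bg$. Then $\nabla v=BDA$, $\operatorname{div}v=\operatorname{tr}(DK)$ and $\langle\nabla V_t,v\rangle=g^\top Kg$. Consequently
$$\psi_t=\underbrace{\operatorname{div}v-\langle\nabla V_t,v\rangle}_{X_1}+\underbrace{g^\top Sg}_{X_2}+\underbrace{\operatorname{tr}\{D(I-K)\}}_{X_3}.$$

*First term.* The adjoint $\partial_j^*=-\partial_j+\partial_jV_t$ satisfies $[\partial_i,\partial_j^*]=\partial_{ij}V_t$. Two integrations by parts give the Bochner-type identity
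$$\mathbb EX_1^2=\mathbb E\operatorname{tr}\{(\nabla v)^2\}+\mathbb E\langle v,\nabla^2V_t\,v\rangle.$$
This holds first for compactly supported fields. It extends to $v$ by a cutoff, since $\nabla v$ and $\nabla^2V_t$ are bounded.

The matrix $D^{1/2}KD^{1/2}$ has rank at most $d$, and norm at most $\Lambda$ by (3). Therefore
$$\operatorname{tr}\{(\nabla v)^2\}=\operatorname{tr}\{(D^{1/2}KD^{1/2})^2\}\le d\Lambda^2.$$
Moreover,
$$\langle v,\nabla^2V_t\,v\rangle^{1/2}=\|D^{1/2}Kg\|\le\Lambda\|\mathbf M^{-1/2}(g-g^\star)\|+\gamma_2.$$
By Lemma 10,
$$\operatorname{sd}(X_1)\le\{d\Lambda^2+(\Lambda\sqrt{3d}+\gamma_2)^2\}^{1/2}\le2\Lambda\sqrt d+\gamma_2.$$

*Second term.* We have $\nabla X_2=2A^\top DSg$. The matrix $D^{1/2}A(A^\top DA)^{-1}A^\top D^{1/2}$ is an orthogonal projection, so the Brascamp–Lieb inequality gives
$$\operatorname{Var}X_2\le4\,\mathbb E\|D^{1/2}Sg\|^2\le4\,\mathbb E\|\mathbf M^{1/2}Sg\|^2.$$
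Now $\|\mathbf M^{1/2}S\mathbf M^{1/2}\|\le\Lambda+M$, and $Sg^\star=Kg^\star/2-g^\star$ because $K^\top g^\star=0$. Lemma 10 yields
$$\operatorname{sd}(X_2)\le2(\Lambda+M)\sqrt{3d}+\gamma_2+2\gamma_1.$$

*Third term.* Each diagonal block $D_i$ of $D$ satisfies $\|D_i-M_iI/2\|\le M_i/2$. Thus $X_3=\sum_i\operatorname{tr}\{D_i(I-A_iB_i)\}$ stays within $R/2$ of a constant.

Adding the three bounds and using $2+2\sqrt3<6$ proves the lemma. ∎

*Proof of Theorem 3.* By (3) and (5), $|\psi_t|$ grows at most quadratically and $V_t$ grows at least quadratically, uniformly in $t\le\rho^2$. This justifies the uses of dominated convergence below.

By (4), $\partial_tp_t=-(\psi_t-p_t\psi_t)p_t/2$. Hence
$$\|\pi_\rho-\pi\|_{\rm TV}\le\frac14\int_0^{\rho^2}\operatorname{sd}_{p_t}(\psi_t)\,dt\le\frac32\rho^2L\sqrt d.$$
Applying Talagrand's inequality in both directions gives
$$\frac{\bar m}2W_2^2(p_s,p_t)\le\mathrm{KL}(p_s\|p_t)+\mathrm{KL}(p_t\|p_s)=\int(p_s-p_t)(V_t-V_s).$$
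After division by $(s-t)^2$, the right side is uniformly bounded. As $s\to t>0$, it tends to $\operatorname{Var}_{p_t}(\psi_t)/4\le9L^2d$. Thus $t\mapsto p_t$ is a Lipschitz curve for $W_2$, with speed at most $3L\sqrt{2d/\bar m}$. Integrating over $[0,\rho^2]$ completes the proof. ∎

## Appendix B. Proofs of the Upper Bounds of Section 4

### B.1 Proof of Proposition 5

Write $P=P_\rho$. For bounded measurable $f$, differentiating the conditional density of $z$ gives
$$\nabla Pf(\theta)=\rho^{-2}A^\top\operatorname{Cov}(z,f(\theta^+)\mid\theta).$$
Since $\operatorname{Cov}(z\mid\theta)\preceq\rho^2I$, the Cauchy–Schwarz inequality gives
$$\rho^2\|\nabla Pf\|^2\le P(f^2)-(Pf)^2.$$
If $f$ has a bounded continuous gradient, the $W_\infty$ bound of Theorem 1 gives $\|\nabla Pf\|\le P\|\nabla f\|$, on letting $\theta'\to\theta$.

For an indicator function $f$, telescoping now yields
$$\begin{aligned}
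\tfrac14\ge P^k(f^2)-(P^kf)^2&=\sum_{j=0}^{k-1}P^j\big[P\{(P^{k-1-j}f)^2\}-(P^{k-j}f)^2\big]\\
&\ge\rho^2\sum_{j=0}^{k-1}P^j\|\nabla P^{k-j}f\|^2\ge k\rho^2\|\nabla P^kf\|^2.
\end{aligned}$$
So $P^kf$ is $(2\rho\sqrt k)^{-1}$-Lipschitz. Integrating it against $\mu-\pi_\rho$ proves the claim. ∎

### B.2 Proofs of Theorem 6 and Remark 7

Put $\Delta=\sqrt{d/\bar m}$ and $\bar\kappa=L/\bar m\ge1$. Theorem 3 gives
$$W_2(\pi_\rho,\pi)\le\eta\Delta/2,\qquad\|\pi_\rho-\pi\|_{\rm TV}\le0.15\,\eta\sqrt d.$$
In particular, $W_2(\nu,\pi_\rho)\le5\Delta/2$.

By Theorem 1, each iteration contracts the distance to $\pi_\rho$ by a factor at most $e^{-\eta/(20\bar\kappa)}$. From time $n=\lceil20\bar\kappa\eta^{-1}\log(5/\eta)\rceil$ on, this distance is at most $\eta\Delta/2$. By Proposition 5, after $k=\lceil10\bar\kappa/\eta\rceil$ further iterations the TV distance to $\pi_\rho$ is at most $\eta\sqrt d/4$. Since $n+k\le30\bar\kappa\eta^{-1}\log(5/\eta)$, the triangle inequality proves Theorem 6.

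For Remark 7, let $\eta_j=2^{-j}$ for $0\le j\le J=\lceil\log_2(1/\eta)\rceil$. In stage $j$, run $\lceil20\bar\kappa\eta_j^{-1}\log5\rceil\le34\bar\kappa2^j$ iterations with $\rho^2=\eta_j/(10L)$. The same calculation shows that this stage reduces the bound on the $W_2$ distance to $\pi$ from $2\eta_j\Delta$ to $\eta_j\Delta$. Extend the last stage by $\lceil10\bar\kappa2^J\rceil$ iterations and apply Proposition 5. The total is at most $79\bar\kappa2^J\le160\bar\kappa/\eta$. ∎

## Appendix C. Proofs of the Lower Bounds

The model is a product of three components. The first two are Gaussian, and force the chain to run for a long time with small steps. The third is not Gaussian, and forces the steps to be smaller by a further factor $b$. Throughout, $\eta\le\epsilon_0$, and $\epsilon_0$ is a sufficiently small universal constant.

### C.1 Construction and Reduction

Rescale $\theta$ so that $bM=4$, and put
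$$\lambda=bm=\frac4\kappa,\qquad\lambda'=\lambda+\frac{4-\lambda}\kappa\in[\lambda,2\lambda],\qquad\delta=\sqrt{24\lambda}\le1.$$
On $\mathbb R^5=\mathbb R\times\mathbb R^2\times\mathbb R^2$, let $bU_i$ be the sum of the following functions of the three factors.

**(I)** The function $\lambda'u^2/2$.

**(II)** The function
$$\tfrac\lambda2(s^2+u^2)+\tfrac{4-\lambda}2\langle n_i,(s,u)\rangle^2+\beta\tau_is,\qquad n_i=(\cos(\tau_i\vartheta),\sin(\tau_i\vartheta)).$$
Here $\lfloor b/2\rfloor$ of the $\tau_i$ equal $1$, as many equal $-1$, and any remaining one equals $0$. With $p=2\lfloor b/2\rfloor/b\ge2/3$, the angle $\vartheta\in(0,\pi/2)$ is defined by $p\sin^2\vartheta=1/\kappa$.

**(III)** The function
$$\Psi(s,u)=\varphi(s)+\tfrac12(s-\delta u)^2,\qquad\varphi'(s)=\tfrac32s-\tfrac12\log\cosh s.$$

In (III), $\varphi''\in[1,2]$ and $\varphi'''<0$. The Hessian of $\Psi$ has the form
$$H_a=\begin{pmatrix}a+1&-\delta\\-\delta&\delta^2\end{pmatrix},\qquad a\in[1,2].$$
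Its trace is at most $4$. Its smallest eigenvalue $\ell_a$ lies between $\det H_a/\operatorname{tr}H_a$ and $\delta^2$, so $\ell_a\in[8\lambda,24\lambda]$.

Take $n=\lfloor d/5\rfloor$ copies of this model, and give any remaining coordinates a centered quadratic potential of curvature $M$. Then $\theta^\star=0$ and $\sum_i\|\nabla U_i(0)\|^2\le n\beta^2/b$. The model therefore belongs to $\mathcal C(b,d,m,M,\beta)$.

The initial law is $\mathcal N(0,v_0I)$ with $v_0\in\{0,1/4\}$, so all components evolve independently. From now on, $\mu_k$ and $\pi$ denote the law at time $k$ and the target for the copy or component under discussion. Either hypothesis of Theorem 9 implies
$$|\mu_Tf-\pi f|\le C\eta\quad\text{for every }2\delta\text{-Lipschitz }f:\mathbb R^5\to[-1,1].\tag{6}$$
For $W_1$, this follows by summing $f$ over the copies, which gives a $2\delta\sqrt n$-Lipschitz function. For TV, it follows from Theorem 1 of Kontorovich (2024), which gives
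$$\|\mu^{\otimes n}-\pi^{\otimes n}\|_{\rm TV}\ge0.17\min\{1,\sqrt n\,\|\mu-\pi\|_{\rm TV}\}.$$

### C.2 The Gaussian Components

Define
$$x_k=\frac{\rho_k^2}b,\qquad\bar x_k=\min(x_k,1),\qquad q_k=\frac1{1+\lambda'x_k},$$
$$\Gamma_k=\prod_{l=k+1}^Tq_l^2,\qquad w_k=\Gamma_k-\Gamma_{k-1}.$$
Let $k_0$ be the last index with $\lambda x_k>1$, and set $k_0=0$ if there is none. Then
$$\tfrac12\lambda x_k\Gamma_k\le w_k\le4\lambda x_k\Gamma_k\qquad(k>k_0).\tag{7}$$

If $bU_i(z)=z^\top N_iz/2+\langle c_i,z\rangle$, one iteration with $\rho^2=bx$ has law
$$\mathcal N\Big(Q\theta-\frac xb\sum_i(I+xN_i)^{-1}c_i,\ x(I+Q)\Big),\qquad Q=\frac1b\sum_i(I+xN_i)^{-1}.$$
In (II), $Q$ is diagonal by symmetry. The $u$-coordinates of (I) and (II) are thus scalar autoregressions, and both have target $\mathcal N(0,1/\lambda')$. Their variances start from $v_0$ and satisfy
$$v_k=q_k^2v_{k-1}+x_k(1+q_k),\qquad\tilde v_k=\tilde q_k^2\tilde v_{k-1}+x_k(1+\tilde q_k),\tag{8}$$
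where
$$\tilde q_k=\frac{1-1/\kappa}{1+\lambda x_k}+\frac{1/\kappa}{1+4x_k}.$$
A direct calculation gives
$$\tilde q_k-q_k=\frac{\kappa^{-1}(1-\kappa^{-1})(4-\lambda)^2x_k^2}{(1+\lambda x_k)(1+4x_k)(1+\lambda'x_k)}.\tag{9}$$
This is always nonnegative, and is at least $c\lambda x_k\bar x_k$ when $\lambda x_k\le1$. The mean $y_k$ of $u$ in (II) satisfies $y_0=0$ and
$$y_k=\tilde q_ky_{k-1}+\beta p\sin\vartheta\cos\vartheta\,\frac{(4-\lambda)x_k^2}{(1+\lambda x_k)(1+4x_k)}.\tag{10}$$

**Lemma 12.** *If (6) holds, then $\lambda v_T\le2$ and*
$$\Gamma_{k_0}(1+\lambda v_{k_0})+(1+\beta)\sum_{k>k_0}w_k\bar x_k\le C\eta.$$

*Proof.* Apply (6) to the cosine, sine and hyperbolic tangent of $\sqrt{\lambda'}\,u$. The modulus of the characteristic function controls the variance, and the hyperbolic tangent then controls the mean. We obtain
$$|\lambda'v_T-1|+|\lambda'\tilde v_T-1|+\sqrt\lambda\,y_T\le C\eta.$$
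Since $p\sin\vartheta\cos\vartheta\ge c\sqrt\lambda$ and $\tilde q_k\ge q_k^2$, (7) and (10) give $\beta\sum_{k>k_0}w_k\bar x_k\le C\eta$.

By (8) and induction,
$$\tilde v_k-v_k\ge q_k^2(\tilde v_{k-1}-v_{k-1})+\tfrac12(\tilde q_k-q_k)v_k\ge0.$$
Together with (7) and (9), this yields
$$\sum_{k>k_0}w_k\bar x_k\,\lambda'v_k\le C\eta.\tag{11}$$
The first recursion in (8) can be rewritten as
$$\lambda'v_k-1=q_k^2(\lambda'v_{k-1}-1)+(1-q_k^2)\lambda'x_k.\tag{12}$$

Suppose first that $k_0\ge1$. Then $\lambda'v_{k_0}\ge\lambda'x_{k_0}(1+q_{k_0})\ge3/2$. By (12), $\lambda'v_k\ge1$ for $k\ge k_0$, and $\Gamma_{k_0}(\lambda'v_{k_0}-1)\le C\eta$. These facts and (11) prove the claim.

Suppose now that $k_0=0$. By (12), $\lambda'v_k\ge1-\Gamma_0/\Gamma_k$. The indices with $\Gamma_k<9\Gamma_0/8$ have total weight $\sum w_k\le\Gamma_0/8$. For the others, $\lambda'v_k\ge1/9$. Hence (11) gives
$$\sum_kw_k\bar x_k\le C\eta+\Gamma_0/8.$$
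On the other hand, $\lambda'v_0\le1/2$ and $\lambda'x_k\le2\bar x_k$. Iterating (12) therefore gives
$$\Gamma_0/2\le C\eta+2\sum_kw_k\bar x_k.$$
The last two inequalities prove the claim. ∎

*Proof of Proposition 4.* Take $\lfloor d/2\rfloor$ copies of (II) with $\beta=0$, and a quadratic potential on any remaining coordinate. Put $x=\rho^2/b=\rho^2M/4$. By (8), the stationary variance of $u$ is $x/(1-\tilde q)$. By (9), its ratio to the target variance is
$$\frac{\lambda'x}{1-\tilde q}\ge\frac{1-q}{1-\tilde q}\ge1+\frac{\tilde q-q}{1-q}\ge1+cx.$$
Testing against the sum of $|u|$ over the copies gives $W_1(\pi_\rho,\pi)\ge cx\sqrt{d/\lambda}$. ∎

### C.3 The Non-Gaussian Component

We now work with (III). Let $\theta_k$ be the chain and $P_k=P_{\rho_k}$. Inequalities between vectors are coordinatewise. Put
$$e=(\delta,1),\qquad r(\theta)=\delta\langle e,\theta\rangle,\qquad\|(s,u)\|_\delta=\delta|s|+|u|.$$
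Under $\pi$, the variables $s$ and $s-\delta u$ are independent, and their laws do not depend on any parameter. Hence
$$\delta\,\mathbb E_\pi\|\theta\|\le C,\qquad\mathbb E_\pi\|\nabla\Psi\|_\delta\le C\delta.\tag{13}$$

For $x>0$, the matrix $Q_a=(I+xH_a)^{-1}$ has nonnegative entries. The eigenvector $e_a=(\delta/(a+1-\ell_a),1)$ of $H_a$ satisfies $e/3\le e_a\le e$. It follows that $Q_a$ has norm at most $3$ for $\|\cdot\|_\delta$. Since $H_a$ has norm at most $4$ and $I-Q_a=xH_aQ_a$,
$$\|(I-Q_a)y\|_\delta\le12\min(x,1)\|y\|_\delta.\tag{14}$$

Let $\chi$ be either the identity or $\tanh$, and define
$$\phi_k(\theta)=\mathbb E[\chi(r(\theta_T))\mid\theta_k=\theta],\qquad G_k(\theta)=\mathbb E[\chi'(r(\theta_T))\mid\theta_k=\theta].$$

**Lemma 13.** *Suppose that (6) holds. Then:*

1. *For $k\ge k_0$, we have $\frac13\delta\Gamma_k^{12}G_k\,e\le\nabla\phi_k\le3\delta\Gamma_k\,e$.*
2. *We have $(\mu_{k_0}-\pi)\phi_{k_0}\ge-C\eta$.*
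3. *The variance of $r(\theta_T)$ is at most $C$, both unconditionally and given any $\theta_k$.*

*Proof.* We use a monotone version of the Langevin coupling of VPD. For $\rho^2=bx$, the law of $z_i$ given $\theta$ is invariant for
$$dZ_t=-\{Z_t-\theta+x\nabla\Psi(Z_t)\}\,dt+\sqrt{2bx}\,d\mathcal B_t.$$
Run this contractive equation from time $-\infty$ to time $0$, with the same Brownian motion for all $\theta$. Averaging $b$ independent copies and adding $\sqrt x\,\xi$ realizes one iteration as a random map $\Phi$.

For $\Delta\ge0$, the difference $Y$ between the solutions for $\theta+\Delta$ and $\theta$ satisfies
$$\dot Y=\Delta-(I+xH_{a(t)})Y,\qquad a(t)\in[1,2].$$
The off-diagonal coefficients of this system are nonnegative, so it preserves order. Start from $Y=0$, compare with the systems for $a=1$ and $a=2$, and send the starting time to $-\infty$. This gives
$$0\le Q_2\Delta\le\Phi(\theta+\Delta)-\Phi(\theta)\le Q_1\Delta.$$

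For $l>k_0$, the bounds $\lambda x_l\le1$ and $\ell_a\in[8\lambda,24\lambda]$ imply $q_l^{24}\le(1+x_l\ell_a)^{-1}\le q_l^2$. Compose the maps, and take inner products with the eigenvectors $e_2$ and $e_1$. An increment $\Delta\ge0$ at time $k$ then increases $r(\theta_T)$ by an amount between $\Gamma_k^{12}r(\Delta)/3$ and $3\Gamma_kr(\Delta)$. Since $0\le\chi'\le1$, letting $\Delta\to0$ proves part 1.

Next, $\nabla\Psi(z)\le H_{3/2}z$. By the same comparison, $\theta_k\ge\theta_k^{\rm G}$, where $\theta^{\rm G}$ is SGS for the potentials $z^\top H_{3/2}z/(2b)$, run with the same noise and initial point. This chain is centered. Its variance along each eigenvector is at most $v_k$, by (8) and $\ell_{3/2}\ge\lambda'$. As $\phi_{k_0}$ is increasing, part 1 and (13) give
$$(\mu_{k_0}-\pi)\phi_{k_0}\ge-C\Gamma_{k_0}(1+\delta\sqrt{v_{k_0}}).$$
Lemma 12 now proves part 2.

Finally, let $\sigma_k^2$ be the supremum of the variances of $1$-Lipschitz functions of $\theta_k$. By the Brascamp–Lieb inequality, such a function has variance at most $2x_k$ given $\theta_{k-1}$. By Theorem 1, its conditional mean is $q_k$-Lipschitz. Hence $\sigma_k^2\le q_k^2\sigma_{k-1}^2+2x_k$, and so $\sigma_T^2\le2v_T$. The same recursion applies to a chain started from a point at any time. Since $r$ is $\sqrt2\,\delta$-Lipschitz and $\lambda v_T\le2$, part 3 follows. ∎

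The next lemma describes the effect of one iteration on $\pi$. Let $Z=(Z_s,Z_u)$ have the law of $z_i$ given $\theta$ at iteration $k$, and let $\hat z=(\hat s,\hat u)$ be its mean. Define
$$J_k(\theta)=\varphi'(\hat s)-\mathbb E\varphi'(Z_s),$$
which is nonnegative because $\varphi'$ is concave.

We also need a random pair $(\theta,\theta')$. Draw $\theta\sim\pi$, then draw $z_1,\dots,z_b$ given $\theta$, and let $\bar z$ be their average. With an independent $\alpha$ uniform on $[0,1]$, set
$$\theta'=\alpha\theta+(1-\alpha)\bar z+\sqrt{x_k(1-\alpha^2)}\,\xi'.$$

**Lemma 14.** *Suppose that (6) holds, and let $k>k_0$. Then $\pi\phi_{k-1}-\pi\phi_k=S_k+\mathcal E_k$, where*
$$S_k\ge\frac{\delta^2x_k\Gamma_k^{12}}{3(1+4x_k)}\,\mathbb E[J_k(\theta)G_k(\theta')]\ge0,\qquad|\mathcal E_k|\le Cw_k\bar x_k.$$
*If $x_k\le1$, then also*
$$\|\hat z-\theta\|\le\|\nabla\Psi(\theta)\|+J_k(\theta),\qquad\mathbb E[\|\theta'-\theta\|\mid\theta]\le\|\hat z-\theta\|+3.\tag{15}$$

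*Proof.* Write $x=x_k$, $\pi_{\rho_k}\propto e^{-V}$ and $f=\pi/\pi_{\rho_k}$. Jensen's inequality in (1) shows that $V-\Psi$ is bounded above. So $f$ is bounded, and its gradient grows at most linearly.

Consider a stationary transition of $P_k$. Given $z$, its two endpoints are independent with law $\mathcal N(\bar z,xI)$. Therefore
$$\pi P_k\phi_k-\pi\phi_k=-\mathbb E\operatorname{Cov}(f,\phi_k\mid z).$$
We apply the Gaussian covariance identity (Houdré et al., 1998),
$$\operatorname{Cov}(f_1(\xi),f_2(\xi))=\mathbb E\big\langle\nabla f_1(\xi),\nabla f_2(\alpha\xi+\sqrt{1-\alpha^2}\,\xi')\big\rangle.$$
Since $\nabla f=f\,(\nabla V-\nabla\Psi)$, and the factor $f$ changes the law of $\theta$ to $\pi$, we obtain
$$\pi\phi_{k-1}-\pi\phi_k=x\,\mathbb E\langle\nabla\Psi(\theta)-\nabla V(\theta),\nabla\phi_k(\theta')\rangle.\tag{16}$$

Differentiating (1) gives $\nabla V(\theta)=\mathbb E\nabla\Psi(Z)=(\theta-\hat z)/x$. Put $\iota=(1,0)^\top$. For some $a=a(\theta)\in[1,2]$,
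$$\nabla V(\theta)=\nabla\Psi(\hat z)-J_k\iota=\nabla\Psi(\theta)-xH_a\nabla V(\theta)-J_k\iota.$$
Thus $\nabla V=Q_a(\nabla\Psi-J_k\iota)$, and
$$\nabla\Psi-\nabla V=J_kQ_a\iota+(I-Q_a)\nabla\Psi.$$

Let $S_k$ and $\mathcal E_k$ be the contributions of these two terms to (16). The bound on $S_k$ follows from $Q_a\iota\ge\iota/(1+4x)$ and Lemma 13(1). By the same lemma, (13) and (14), we have $|\mathcal E_k|\le C\delta^2x_k\Gamma_k\bar x_k$. By (7), this is at most $Cw_k\bar x_k$.

The first bound in (15) follows from the formula for $\nabla V$ and $\|Q_a\|\le1$. The second follows from $\mathbb E[\|\bar z-\hat z\|^2\mid\theta]\le2x$. ∎

### C.4 Proof of Theorem 9

Since $\mu_T\phi_T=\mu_{k_0}\phi_{k_0}$, telescoping gives
$$(\mu_T-\pi)(\chi\circ r)=(\mu_{k_0}-\pi)\phi_{k_0}+\sum_{k>k_0}(S_k+\mathcal E_k).$$
By Lemmas 12–14,
$$\sum_{k>k_0}|\mathcal E_k|\le C\eta,\qquad\sum_{k>k_0}S_k\le(\mu_T-\pi)(\chi\circ r)+C\eta.\tag{17}$$

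Call $\sum_{k\in\mathcal K}w_k$ the weight of a set of indices $\mathcal K$, and put
$$\mathcal K_0=\{k>k_0:\ \Gamma_k\ge1/2,\ x_k\le1\}.$$
By Lemma 12, $\Gamma_{k_0}<1/2$, so the indices with $\Gamma_k\ge1/2$ have weight at least $1/2$. Those among them with $x_k>1$ have weight at most $C\eta$. Thus $\mathcal K_0$ has weight at least $1/4$. By (7) and Lemma 14,
$$S_k\ge cw_k\,\mathbb E[J_k(\theta)G_k(\theta')]\qquad(k\in\mathcal K_0).\tag{18}$$

*Step 1: the linear test function.* Let $\chi$ be the identity, so that $G_k=1$. By (13), there is a universal $C_0\ge1$ with $\pi|r|\le C_0/4$. Applying (6) to $\min(|r|/C_0,1)$ gives $\mu_T(|r|\ge C_0)\le1/2$. With Lemma 13(3), this implies $|\mu_Tr|\le C$. Hence $\sum_kS_k\le C$ by (17). This has two consequences.

First, (18) and Markov's inequality give a set $\mathcal K\subset\mathcal K_0$ of weight at least $1/8$ on which $\pi J_k\le C$.

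Second, for $k\ge k_0$,
$$|\pi\phi_k|\le|\pi r|+\sum_{l>k}(S_l+|\mathcal E_l|)\le C.$$
Parts 1 and 3 of Lemma 13, with (13), then give
$$\mathbb E[\,|r(\theta_T)|\mid\theta_k=\theta\,]\le C(1+\delta\|\theta\|).\tag{19}$$

*Step 2: the bounded test function.* Now let $\chi=\tanh$. Since $\chi'(t)\ge e^{-2|t|}$, Jensen's inequality and (19) give
$$G_k(\theta)\ge e^{-C(1+\delta\|\theta\|)}.$$
Fix $k\in\mathcal K$. By Markov's inequality, the event $\{|s|+\delta|u|+J_k(\theta)\le C\}$ has $\pi$-probability at least $1/2$. On this event, (15) gives $|\hat s|\le C$ and $\delta\,\mathbb E[\|\theta'\|\mid\theta]\le C$. By Jensen's inequality again, $\mathbb E[G_k(\theta')\mid\theta]\ge c$.

We next bound $J_k$ from below on the same event. Since $\varphi'''$ is continuous and negative, and $|\hat s|\le C$,
$$\varphi'(\hat s)+\varphi''(\hat s)(t-\hat s)-\varphi'(t)\ge c\min\{(t-\hat s)^2,1\}\qquad(t\in\mathbb R).$$
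Given $Z_u$, the negative log-density of $Z_s$ has second derivative at most $4/(bx_k)$. The density is therefore at most $(bx_k)^{-1/2}$, and $|Z_s-\hat s|\ge\sqrt{bx_k}/4$ with probability at least $1/2$. Taking $t=Z_s$ above and averaging gives $J_k(\theta)\ge c\min(bx_k,1)$.

Combining these bounds with (17) and (18), and applying (6) to $\tanh\circ\,r$, we find
$$\sum_{k\in\mathcal K}w_k\min(bx_k,1)\le C\eta.$$

*Step 3: counting iterations.* Adding the bound of Lemma 12 gives
$$\sum_{k\in\mathcal K}w_k\min\{(b+\beta)x_k,1\}\le C\eta.$$
By Markov's inequality, a set of indices of weight at least $1/16$ satisfies $x_k\le C\eta/(b+\beta)$. By (7), each of these indices has weight at most $C\eta/((b+\beta)\kappa)$. Hence $T\ge c(b+\beta)\kappa/\eta$.

Suppose finally that all the $x_k$ equal $x$. Then $x\le C\eta/(b+\beta)$. Also $k_0\in\{0,T\}$, and Lemma 12 excludes $k_0=T$ because $\Gamma_T=1$. Consequently
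$$e^{-4\lambda xT}\le\Gamma_0\le C\eta,$$
which gives $T\ge c(b+\beta)\kappa\,\eta^{-1}\log(1/\eta)$. ∎
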